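# Optimal Exponential Rate of Unbiased Estimation via DREM for Recurrent and Transient Regressors under Perturbations with Spectral Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic regressor extension and mixing (DREM) can remove the bias caused by a persistent perturbation through averaging, but averaging is slow. This note finds the best possible rate when the perturbation is any bounded signal whose spectrum avoids a finite union of frequency intervals, apart from finitely many harmonics and decaying modes. The regressor is the sum of a recurrent signal (for instance an almost periodic one, or a typical path of a bounded stationary process), a decaying linear transient, and a signal of the same kind as the perturbation. Either the parameters are not identifiable, or DREM with growing cascades of finite impulse response annihilators estimates them with error at most $e^{-\rho t+o(t)}$. The exponent $\rho>0$ is an explicit min–max of a Martin function over the regressor spectrum, and no estimation law guarantees a larger one. Persistent excitation is not needed, and every regressor element may be correlated with the perturbation. The same exponent is attained without knowing the intervals, provided that a preliminary estimate with a known vanishing error bound is available.

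## 1. Introduction

Many designs of adaptive observers and controllers end in the same task. A constant vector $\theta\in\mathbb R^n$ is to be recovered online from

$$z(t)=\varphi^\top(t)\theta+w(t),\qquad t\ge0, \tag{1}$$

where $z$ and $\varphi$ are measured and the bounded perturbation $w$ is not. The DREM procedure (Aranovskiy et al., 2017) extends (1) to a square system $Y=\Phi\theta+W$ and then mixes it into scalar equations:

$$\mathcal Y=\Delta\theta+\operatorname{adj}\{\Phi\}W,\qquad \mathcal Y:=\operatorname{adj}\{\Phi\}Y,\quad \Delta:=\det\Phi. \tag{2}$$

For $w\equiv0$, exponential and finite-time estimators exist even without persistent excitation (Korotina et al., 2021; Saoud et al., 2026). A persistent perturbation can be cancelled if it has a finite-dimensional internal model (Pyrkin et al., 2023).

Without such a model, the available guarantees are weaker. Glushchenko and Lastochkin (2023) obtain asymptotic convergence by averaging and name a faster rate as the next task. Their instrumental variable scheme (2024a) attenuates the perturbation like $1/t$. Their annihilator scheme (2024b, 2026), the starting point of this note, leaves an error $\varepsilon(T)$ that vanishes as the width $T$ of a sliding window grows. It needs conditions of persistent excitation type, and a known half of the regressor elements must be independent of $w$. In the examples of that scheme, independence comes from the absence of common frequencies.

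These results do not say how small $\varepsilon(T)$ can be, how fast the bias can be removed, or how much excitation this takes.

Scalar versions of the question have been studied elsewhere. The extremal window for one frequency gap is due to van der Maas (1954), and the potential theory for several gaps to Akhiezer and Levin (1960). The closest statistical result concerns the mean of a stationary process, where exponential decay of the optimal linear variance is tied to vanishing of the spectral density near zero (Ginovyan, 2026). Chen and Zhang (2027) express the sharp exponent of sampling windows through a Martin function. For quasiperiodic signals, smooth weights give superpolynomial or stretched-exponential averages (Das and Yorke, 2018; Tong, 2026). Such weights have been adapted to the data (Ruth and Bindel, 2024) and used in least squares (Bou-Sakr-El-Tayar et al., 2025).

For a constant scalar regressor, the exponent found below is that of the classical window problem. The new difficulty is a vector regressor with infinite or continuous spectrum and decaying modes, whose components are amplified at different exponential rates and might cancel. For the signal classes of Section 2 it is proved that:

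*i)* whenever $\theta$ is identifiable, a DREM law converges with an explicit exponent $\rho>0$, even if the regressor itself decays exponentially;

*ii)* no law, linear or not, guarantees a larger exponent;

*iii)* for almost periodic excitation and perturbations without extra modes, the optimal $\varepsilon(T)$ is $e^{-\rho T+o(T)}$;

*iv)* any estimate with a known vanishing error bound can be accelerated to the exponent $\rho$ without knowledge of the perturbation spectrum.

## 2. Problem Statement

For $y\in L_\infty(\mathbb R^k)$, let $\operatorname{sp}y$ be the support of its distributional Fourier transform. An *exponential polynomial* is a finite sum of terms $c\,t^de^{\lambda t}$, and the numbers $\lambda$ are its *modes*. Fix a set

$$E=\mathbb R\setminus\bigcup_{k=1}^N(\omega_k^-,\omega_k^+),\qquad E=-E,$$

with $N\ge1$ and finite $\omega_1^-<\omega_1^+<\dots<\omega_N^-<\omega_N^+$. Fix also a finite, possibly empty set $Z\subset\{\operatorname{Re}q\le0\}\setminus iE$ that is closed under conjugation.

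The perturbation class $\mathcal B$ consists of the real signals

$$w=w_E+w_Z,\qquad w_E\in L_\infty(\mathbb R),\quad \operatorname{sp}w_E\subset E, \tag{3}$$

where $w_Z$ is an exponential polynomial with modes in $Z$, bounded for $t\ge0$. No amplitude bound is known, and $w_E$ need not be smooth, stationary or generated by a finite-dimensional model.

The regressors under consideration are

$$\varphi=p+\tau+b, \tag{4}$$

with real terms, any of which may vanish. Here $b\in\mathcal B^n$, and $\tau$ is an exponential polynomial with modes in $\{\operatorname{Re}q<0\}$. The signal $p\in L_\infty(\mathbb R)^n$ is *recurrent*: there are $t_k\uparrow\infty$ with

$$t_{k+1}/t_k\to1,\qquad p(\cdot+t_k)\to p\ \text{ weak-}{*}\text{ in }L_\infty(\mathbb R).$$

Bohr almost periodic signals are recurrent. So is almost every path of a bounded, measurable, strictly stationary process. Indeed, by the ergodic theorem its integer shifts return to each basic weak-$*$ neighbourhood of the path with a positive limiting frequency. Ratios of consecutive return times therefore tend to one, and a diagonal choice gives $t_k$.

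The usual parameterization of a stable linear plant satisfies (3) and (4) if the input is recurrent, the disturbances lie in $\mathcal B$, and $Z$ contains the filter poles.

With $\tilde\theta=\hat\theta-\theta$, the goal is to find the largest $r$ for which an online law can guarantee

$$\limsup_{t\to\infty}\frac1t\ln\|\tilde\theta(t)\|\le-r \tag{5}$$

for all $\theta$ and all $w\in\mathcal B$, and to construct such a law.

## 3. Main result

The answer is expressed through the classical comb function (Akhiezer and Levin, 1960; Eremenko and Yuditskii, 2012)

$$\Pi(x)=\int_{\omega_N^+}^x\prod_{k=1}^N\frac{u-\omega_k}{\sqrt{(u-\omega_k^-)(u-\omega_k^+)}}\,du .$$

The integrand tends to one at infinity, and the points $\omega_k\in(\omega_k^-,\omega_k^+)$ are chosen so that its integral over every gap vanishes. Put

$$h(q)=\tfrac12\operatorname{Re}q+\tfrac12\,|\operatorname{Im}\Pi(-iq)|. \tag{6}$$

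This is a Martin function of $\mathbb C\setminus iE$. Only the following standard properties will be used:

- $h$ is uniformly continuous on $\mathbb C$, and $h(\bar q)=h(q)$;
- $h$ vanishes on $iE$ and is positive and harmonic elsewhere;
- $h(q)-\max\{\operatorname{Re}q,0\}$ is bounded.

For a single gap $(-\delta,\delta)$, with the principal root,

$$h(q)=\tfrac12\operatorname{Re}\big(q+\sqrt{q^2+\delta^2}\big). \tag{7}$$

For $v\in\mathbb R^n$, let $\Sigma(v)$ be the union of $i\operatorname{sp}(v^\top p)$ and the modes of $v^\top\tau$. With $\sup\emptyset=0$, define

$$\boxed{\ \rho=\min_{v\ne0}\ \sup_{q\in\Sigma(v)\setminus Z}h(q).\ } \tag{8}$$

Since $\Sigma(v+v')\subset\Sigma(v)\cup\Sigma(v')$, the sublevel sets of the supremum form a chain of subspaces, so the minimum exists. Moreover, $\rho>0$ exactly when every $\Sigma(v)$, $v\ne0$, has a point outside $iE\cup Z$.

To design the extension step, associate with a kernel $g\in L_2[0,\ell]$ the objects

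$$G(q)=\int_0^\ell g(u)e^{qu}du,\qquad (\mathcal Gf)(s)=\int_0^\ell g(u)f(s+u)\,du .$$

Call $g$ *symmetric* if it is real and $g(\ell-u)=g(u)$. Call it an *annihilator* if, in addition, $|G|<1$ on $iE\cup Z$.

Each measured signal $f$ is passed through a causal cascade of identical filters:

$$f^{[0]}=f,\qquad f^{[m+1]}(t)=\int_0^\ell g(u)f^{[m]}(t-u)\,du,\quad t\ge(m+1)\ell .$$

By symmetry, $f^{[m]}(s+m\ell)=\mathcal G^mf(s)$. The extension, started from zero, is

$$\dot\Phi_g=\sum_{m\ell\le t}\frac{\varphi^{[m]}(\varphi^{[m]})^\top}{1+(t-m\ell)^2},\qquad 
\dot Y_g=\sum_{m\ell\le t}\frac{\varphi^{[m]}z^{[m]}}{1+(t-m\ell)^2}. \tag{9}$$

Thus $\Phi_g(t)$ is the Gram matrix of $\varphi$ for the seminorm

$$\|f\|_{g,t}^2=\sum_{m\ell\le t}\int_0^{t-m\ell}\frac{|\mathcal G^mf(s)|^2}{1+s^2}\,ds .$$

Each stage of an annihilator attenuates the perturbation and amplifies the part of the regressor on which $|G|>1$. The gain in the worst direction is

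$$a_g=\min_{v\neq0}a(v),\qquad a(v)=\sup_{q\in\Sigma(v)}|G(q)| .$$

Let $g_1,g_2,\dots$ list all symmetric step kernels with integer length and rational values and breakpoints, each repeated infinitely often. Two cases are considered.

**Case 1)** *The sets $E$ and $Z$ are known.* After the mixing step (2), set

$$\hat\theta(t)=\mathcal Y(t)/\Delta(t)\ \text{ if }\Delta(t)>0,\qquad \hat\theta(t)=0\ \text{ otherwise}. \tag{10}$$

The pair $(\Phi,Y)$ comes either from one annihilator via (9), or from the bank

$$\Phi(t)=\sum_{j\le t}\gamma_j\Phi_{g_j}(t),\qquad Y(t)=\sum_{j\le t}\gamma_jY_{g_j}(t). \tag{11}$$

Here $\gamma_j=0$ if $g_j$ is not an annihilator, and $\gamma_j=2^{-j}K_j^{-2}$ otherwise. The number $K_j\ge1$ bounds $\|w\|_{g_j,\infty}$ over all signals (3) for which $\|w_E\|_\infty\le1$ and $w_Z$ has degrees at most $j$ and coefficients of modulus at most one. Appendix B shows that $K_j$ is finite.

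**Theorem 1.** *Assume that:*

**C1)** *$w\in\mathcal B$;*

**C2)** *$\varphi$ has the form (4);*

**C3)** *$\rho>0$.*

*Then the following statements hold.*

*(a) For every annihilator with $a_g>1$, the law (9), (10) satisfies (5) with $r=\ell^{-1}\ln a_g$. For every $r\in(0,\rho)$, some annihilator in the list has $\ell^{-1}\ln a_g>r$.*

*(b) The law (10), (11), whose design uses only $E$ and $Z$, satisfies (5) with $r=\rho$.*

*The proof is given in Appendix B.*

Neither **C3** nor the exponent can be improved.

**Theorem 2.** *Let **C2** hold, and let $\hat\theta(t)$ be any function of $t$ and $z|_{[0,t]}$. It may depend on $E$, $Z$ and the whole signal $\varphi$. Then there are $\theta\in\mathbb R^n$ and $w\in\mathcal B$ for which*

$$\limsup_{t\to\infty}\frac1t\ln\|\tilde\theta(t)\|\ge-\rho .$$

*If $\rho=0$, two different parameter vectors, with perturbations in $\mathcal B$, produce the same signal $z$.*

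*The proof is given in Appendix C.*

Within the classes (3) and (4), estimation is therefore either impossible or exponentially fast. The sliding window problem has the same exponent.

**Corollary 1.** *Let **C2** and **C3** hold with $Z=\emptyset$, $\tau=0$ and $p$ Bohr almost periodic. For a law that uses $z$ only on $[t-T,t]$, take the supremum of $\|\tilde\theta(t)\|$ over $t\ge T$, $\theta\in\mathbb R^n$, and all $w$ with $\operatorname{sp}w\subset E$ and $\|w\|_{L_\infty(\mathbb R)}\le1$. Let $\varepsilon^*(T)$ be the infimum of this quantity over all such laws. Then*

$$\lim_{T\to\infty}T^{-1}\ln\varepsilon^*(T)=-\rho .$$

*The proof is given in Appendix C.*

**Case 2)** *The sets $E$ and $Z$ are unknown.* Some other information must then distinguish $\theta$. Suppose it is supplied by a preliminary estimate $\bar\theta(t)$ and a known radius $R(t)>0$. Define the closed convex sets

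$$\Theta_j(t)=\{\vartheta:\ \|z-\varphi^\top\vartheta\|_{g_j,t}\le j\}.$$

Let $S_0(t)$ be the closed ball of radius $R(t)$ about $\bar\theta(t)$. For $1\le j\le t$, put

$$S_j=\begin{cases}S_{j-1}\cap\Theta_j,&\text{if this set is nonempty},\\ S_{j-1},&\text{otherwise},\end{cases}\qquad 
\hat\theta(t)=\operatorname*{arg\,min}_{\vartheta\in S_{\lfloor t\rfloor}(t)}\|\vartheta-\bar\theta(t)\|. \tag{12}$$

Selection by successive consistency tests goes back to Lepski (1990). Here the tests are not nested, and the shrinking ball discards the false ones.

**Theorem 3.** *Assume that:*

**C4)** *$R(t)\to0$, and $\|\bar\theta(t)-\theta\|\le R(t)$ for all large $t$.*

*Then, for every pair $(E,Z)$ for which **C1**–**C3** hold, the law (12) satisfies (5) with the corresponding $r=\rho$.*

*The proof is given in Appendix D.*

For example, suppose that an instrument $\zeta(t)\in\mathbb R^n$ keeps $\int_0^t\zeta w$ bounded, while the least singular value of $\int_0^t\zeta\varphi^\top$ grows linearly. The instrumental variable estimate then has error $O(1/t)$, so **C4** holds with $R(t)=(1+t)^{-1/2}$.

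**Remark 1.** Independence in the sense of vanishing averages gives no rate at all. For $\varphi\equiv1$, any law and any positive $R(t)\to0$, there are $\theta$ and a perturbation $w(t)\to0$ such that $|\tilde\theta(t)|>R(t)$ at arbitrarily large times (Appendix C). Some further assumption, such as a spectral gap, is thus unavoidable.

**Remark 2.** The number of stages in (9) grows linearly in time, and noise inside the gaps is amplified. Suppose that an arbitrary bounded signal $\nu$ is added to $z$, and let $0<r<\ell^{-1}\ln a_g$. Inequalities (B.1) and (B.2) give, for large $t$,

$$\|\tilde\theta(t)\|\le Ce^{-rt}\big(1+\|\nu\|_\infty\|g\|_1^{t/\ell}\big).$$

Given a small bound $\bar\nu\ge\|\nu\|_\infty$, freezing the estimate at $t=\ell\ln(1/\bar\nu)/\ln\|g\|_1$ leaves an error $O(\bar\nu^{\,r\ell/\ln\|g\|_1})$.

## 4. Numerical examples

The values below are computed from (7) and (8), not by simulation.

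*A first-order plant.* The experiment of Glushchenko and Lastochkin (2024b) uses the plant $\dot x=\theta_1x+\theta_2u+(\text{disturbance})$, a noisy measurement of $x$, and filters with pole $-10$. The input has frequency $0.2\pi$. The disturbance and noise have frequencies $0$, $0.6\pi$ and $24\pi$. Take constant $\theta_1<0$ and $\theta_2\ne0$, and set

$$E=\{|\xi|\ge0.6\pi\},\qquad Z=\{0,-10\}.$$

At the input frequency, the two regressor amplitudes have the nonreal ratio $\theta_2/(0.2\pi i-\theta_1)$. Hence every $\Sigma(v)$, $v\neq0$, contains $\pm0.2\pi i$. For the filtered input these are the only points outside $Z$, so

$$\rho=\tfrac12\sqrt{(0.6\pi)^2-(0.2\pi)^2}\approx0.889 .$$

The exponent is unchanged if the oscillating disturbances are replaced by arbitrary bounded signals with spectrum in $E$. At the time $t=25$, which is the window width of that experiment, $e^{-\rho t}\approx2\cdot10^{-10}$. This figure omits the subexponential factor.

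*A vanishing regressor.* Let $z=\theta e^{-\alpha t}+w$ with $\alpha>0$, $E=\{|\xi|\ge\delta\}$ and $Z=\emptyset$. Then

$$\rho=\tfrac12\big(\sqrt{\alpha^2+\delta^2}-\alpha\big)>0 .$$

The estimate converges exponentially although the regressor has finite energy and the perturbation need not decay.

*A constant regressor.* For $\varphi\equiv1$ and the same $E$ and $Z$, one has $\rho=\delta/2$. The moving average $g\equiv c/\ell$ is an annihilator for $0<c<\delta\ell/2$. Taking $\ell=2e/\delta$ and $c\uparrow e$ shows that a cascade of ordinary sliding windows already achieves every exponent below $\delta/(2e)$.

## 5. Conclusion

For perturbations with spectral gaps (3) and regressors of the form (4), the best exponent of unbiased estimation is the number $\rho$ in (8). It is positive exactly when the parameters are identifiable. DREM with cascaded annihilators attains it when $E$ and $Z$ are known. When they are unknown, it is attained given a preliminary estimate with a known vanishing error bound.

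The results are asymptotic, and the memory of the laws grows with time. The subexponential factors, the best rate under fixed memory, and algebraically decaying regressors outside (4) are not treated here.

## Appendix A. Auxiliary lemmas

Write $|G|_E=\sup_{iE}|G|$. The extended maximum principle (Ransford, 1995, Theorem 3.6.9) is used in the following form. If a subharmonic function on an open subset of $\mathbb C\setminus iE$ is bounded above and has upper limit at most $c$ at every finite boundary point, then it is at most $c$.

The first lemma is a form of the Akhiezer–Levin extremal property, proved here in the version needed.

**Lemma 1.** *(a) Every complex kernel $g\in L_2[0,\ell]$ satisfies $|G(q)|\le e^{\ell h(q)}|G|_E$ on $\mathbb C$.*

*(b) Let $\lambda_1,\dots,\lambda_n\in\{\operatorname{Re}q\le0\}\setminus Z$ and $0<r<\min_jh(\lambda_j)$. Then some annihilator of integer length $\ell$ satisfies $|G(\lambda_j)|>e^{r\ell}$ for all $j$.*

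*Proof.* (a) Since $|G(q)|\le\|g\|_1e^{\ell\max\{\operatorname{Re}q,0\}}$, the function $\ln|G|-\ell h$ is subharmonic and bounded above off $iE$. Apply the maximum principle.

(b) Fix $\lambda=\lambda_j$. Let $\beta_\ell$ be the supremum of $|G(\lambda)|$ over complex kernels of length $\ell$ with $|G|_E\le1$. It is finite by (a). The Hahn–Banach and Riesz theorems in $C_0(iE)$ give a measure $\mu$ on $iE$, of total variation $\beta_\ell$, such that $G(\lambda)=\int G\,d\mu$ for all kernels of length $\ell$.

Let $\mu'$ be $\mu$ minus the unit mass at $\lambda$. Then $\int e^{\zeta s}d\mu'(\zeta)=0$ for $0\le s\le\ell$. Multiplying by $e^{-qs}$ and integrating over $s$ gives

$$\Psi(q):=\int\frac{d\mu'(\zeta)}{q-\zeta}=e^{-q\ell}\int\frac{e^{\zeta\ell}d\mu'(\zeta)}{q-\zeta}.$$

The function $\Psi_1(q)=(q-\lambda)\Psi(q)/(q-i\omega_N^+)$ is holomorphic off $iE$, and $|\Psi_1(\lambda)|=1/|\lambda-i\omega_N^+|$.

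Let $0<\eta<h(\lambda)$. By uniform continuity, $\{h\ge\eta\}$ lies at a positive distance from $iE$. On this set the two formulas for $\Psi$ give

$$|\Psi_1(q)|\le C(1+\beta_\ell)e^{-\ell\max\{\operatorname{Re}q,0\}},$$

with $C$ independent of $\ell$. Apply the maximum principle to $\ln|\Psi_1|+\ell h$ on $\{h>\eta\}$ and evaluate at $\lambda$. This yields $1+\beta_\ell\ge c\,e^{\ell(h(\lambda)-\eta)}$, with $c>0$ independent of $\ell$.

Choose $r<r'<\min_jh(\lambda_j)$. For every large integer $\ell$ and each $j$, there is thus a kernel with $|G|_E\le1$ and $|G(\lambda_j)|\ge4e^{r'\ell}$. Split it into real and imaginary parts, and split these into even and odd parts about $\ell/2$. Since $E=-E$, none of these operations increases $|G|_E$. One of the four pieces has $|G(\lambda_j)|\ge e^{r'\ell}$. Its convolution square is a symmetric kernel of length $2\ell$, whose transform $G_j$ satisfies

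$$|G_j|_E\le1,\qquad |G_j(\lambda_j)|\ge e^{2r'\ell}.$$

Put $H=\sum_jc_jG_j$, with independent $c_j$ uniform on $[0,1]$. Given the other coefficients, the event $|H(\lambda_j)|<|G_j(\lambda_j)|/(4n)$ confines $c_j$ to an interval of length at most $1/(2n)$. Hence some choice has $|H(\lambda_j)|\ge e^{2r'\ell}/(4n)$ for all $j$. Also $|H|_E\le n$.

Finally, let $P_Z(q)=\prod_{\zeta\in Z}(q-\zeta)$. Let $B$ be the transform of a smooth symmetric bump supported in $(0,1)$, narrow enough that all $B(\lambda_j)\ne0$. Then $G_0(q)=P_Z(q)P_Z(-q)B(q)$ is the transform of a symmetric kernel of length one. It vanishes on $Z$. It does not vanish at $\lambda_j$, because $-\lambda_j$ either has positive real part or equals $\bar\lambda_j\notin Z$. For large $\ell$, the function $G_0H/(2n|G_0|_E)$ is the transform of the required annihilator, of length $2\ell+1$. ∎

The second lemma shows that a cascade reaches its full gain on a prescribed short window. Part (a) is a local spectral radius estimate of a familiar type (cf. Andersen and de Jeu, 2010). The polynomial in part (b) is the filter-sharpening polynomial of Kaiser and Hamming (1977).

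**Lemma 2.** *Let $\mathcal A$ be convolution on $\mathbb R^k$ with a real even $L_2$ kernel supported in $[-\ell/2,\ell/2]^k$, and let $A$ be its real Fourier symbol. Let $X\in L_\infty(\mathbb R^k)$.*

*(a) If $|A|\le\alpha<\alpha'$ on $\operatorname{sp}X$, then $\|\mathcal A^mX\|_\infty\le C(\alpha')^m\|X\|_\infty$, where $C$ depends only on $A$, $\alpha$ and $\alpha'$.*

*(b) If $X(\cdot+x_m)\to X$ weak-$*$, then for every $\epsilon>0$*

$$\liminf_{m\to\infty,\ m\text{ even}}\|\mathcal A^mX\|_{L_2(x_m+[-\epsilon m,\epsilon m]^k)}^{1/m}\ge\sup_{\operatorname{sp}X}|A| .$$

*Proof.* The symbol $A$ and all its derivatives lie in $L_2\cap L_\infty$. For smooth $F$ with $F(0)=0$, the Sobolev $H^k$ norm of $F\circ A$ is therefore at most $C\|F\|_{C^k}$. Hence $F\circ A$ is the symbol of an $L_1$ kernel, and

$$\|F(\mathcal A)X\|_\infty\le C\|F\|_{C^k}\|X\|_\infty. \tag{A.1}$$

An $L_1$ kernel whose symbol vanishes near $\operatorname{sp}X$ annihilates $X$. So if $|A|\le\alpha$ on $\operatorname{sp}X$, then $F(\mathcal A)X$ depends only on the values of $F$ near $[-\alpha,\alpha]$.

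For (a), apply (A.1) to $x^m$ times a fixed cutoff that equals one near $[-\alpha,\alpha]$ and has compact support in $(-\alpha',\alpha')$.

For (b), we may assume that the supremum is positive and scale it to one. Fix $0<\kappa\le\epsilon/\ell$. Put $m=2M$, $d=\lfloor\kappa M\rfloor$, $L=M+d$, and

$$P(x)=\sum_{j=0}^d\binom Ljx^{L-j}(1-x)^j=x^MQ(x).$$

This is a Bernstein polynomial with coefficients in $\{0,1\}$. On $[0,1+1/L]$ its derivatives satisfy

$$|P^{(l)}(x)|\le(2L)^l(|x|+|1-x|)^L\le e^2(2L)^l .$$

Apply (A.1) to $P(x^2)\chi(L(x^2-1))$, where $\chi$ is smooth, equals one on $(-\infty,1/2]$ and vanishes on $[1,\infty)$. This gives

$$\|P(\mathcal A^2)X\|_\infty\le CL^k. \tag{A.2}$$

For complex $x$ with $|1-x|\le3\eta$, the complementary binomial sum gives

$$|1-P(x)|\le2^{-d}(|x|+2|1-x|)^L\le2^{-d}(1+9\eta)^L .$$

Fix $\eta>0$ so small that this tends to zero. By Cauchy's estimates, $P\to1$ in $C^k[1-2\eta,1+2\eta]$.

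The open set $\{|A^2-1|<\eta\}$ meets $\operatorname{sp}X$. So there is a Schwartz function $\psi$, with transform compactly supported in this set, such that $(\psi*X)(0)\ne0$. The symbols $\hat\psi\,(1-P(A^2))$ tend to zero in $H^k$. Together with the weak-$*$ convergence, this gives

$$\big(\psi*P(\mathcal A^2)X\big)(x_m)\to(\psi*X)(0)\ne0 .$$

By (A.2) and the rapid decay of $\psi$, the part of this convolution coming from outside $x_m+[-\epsilon m/2,\epsilon m/2]^k$ tends to zero. Hence the $L_2$ norm of $P(\mathcal A^2)X$ on that cube is eventually at least some $c>0$.

Now $P(\mathcal A^2)X=Q(\mathcal A^2)\mathcal A^mX$. The operator $Q(\mathcal A^2)$ is convolution with a measure supported in $[-d\ell,d\ell]^k$, where $d\ell\le\epsilon m/2$. Its total variation is at most

$$C_0^d\sum_{j\le d}\binom Lj\le(C_0eL/d)^d,$$

with $C_0$ depending only on the kernel. By Young's inequality, the norm in (b) is at least $c\,(C_0eL/d)^{-d}$. The lower limit in (b) is therefore at least $(C_0e(1+\kappa)/\kappa)^{-\kappa/2}$, which tends to one as $\kappa\to0$. ∎

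For symmetric $g$, one has $\mathcal G^mf(s)=\mathcal A^mf(s+m\ell/2)$, where $\mathcal A$ is the centred convolution and $|A(\xi)|=|G(i\xi)|$. On exponential polynomials with mode $\lambda$ and bounded degree, $\mathcal G$ acts as $G(\lambda)$ plus a nilpotent operator.

## Appendix B. Proof of Theorem 1

Let $g$ be an annihilator. Since $G(i\xi)\to0$ at infinity, $|G|_E<1$. By Lemma 2(a) and the last paragraph of Appendix A, $\sup_{s\ge0}|\mathcal G^mw(s)|$ decays geometrically for $w\in\mathcal B$. The decay is uniform over the signals in the definition of $K_j$. Hence $\|w\|_{g,\infty}<\infty$, and the constants $K_j$ exist.

When $\Delta>0$, (10) is the least-squares estimate for $\|\cdot\|_{g,t}$. Therefore

$$\tilde\theta^\top\Phi_g(t)\tilde\theta\le\|w\|_{g,t}^2. \tag{B.1}$$

Steps 1–3 show that, if $a_g>1$,

$$\liminf_{t\to\infty}\frac1t\ln\lambda_{\min}\Phi_g(t)\ge\frac2\ell\ln a_g. \tag{B.2}$$

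Cancellation between directions of different gain will be excluded by estimating a determinant.

The sets $\{v:a(v)\le c\}$ form a finite chain of subspaces. Choose a basis $v_1,\dots,v_n$ such that each of them is spanned by an initial segment. Put $a_j=a(v_j)$, so that $a_g=a_1\le\dots\le a_n$. Let

$$f_j=v_j^\top(p+\tau),\qquad D(s_1,\dots,s_n)=\det[f_l(s_j)]_{j,l=1}^n .$$

Write the row $(f_1,\dots,f_n)$ as $\pi(s)+\sum_\nu c_\nu e_\nu(s)$. Here $\pi$ is recurrent, and the $e_\nu(s)=s^{d_\nu}e^{\lambda_\nu s}$ form a finite list of distinct decaying monomials, closed under conjugation and under lowering the degree. Expansion by rows gives

$$D=\sum_{J\subset\{1,\dots,n\}}\ \sum_{(\nu_j)_{j\in J}}X_{J,\nu}\big((s_j)_{j\notin J}\big)\prod_{j\in J}e_{\nu_j}(s_j). \tag{B.3}$$

The determinant $X_{J,\nu}$ has rows $c_{\nu_j}$ for $j\in J$ and $\pi(s_j)$ for $j\notin J$. Define the *level* of a nonzero term as

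$$\prod_{j\in J}|G(\lambda_{\nu_j})|\cdot\sup_{\xi\in\operatorname{sp}X_{J,\nu}}\prod_{j\notin J}|G(i\xi_j)| .$$

The second factor is one if $J=\{1,\dots,n\}$. Let $\Lambda$ be the largest level.

**Step 1: $\Lambda\ge a_1\cdots a_n$.** Fix $0<\eta<1$. Let $\mathcal R_j\subset\mathbb C^n$ consist of two kinds of rows:

- the rows $c_\nu$ with $|G(\lambda_\nu)|>a_j-\eta$;
- the rows $(\psi*\pi)(0)$, where $\hat\psi$ is smooth and compactly supported in $\{\xi:|G(i\xi)|>a_j-\eta\}$.

If a real vector $x$ is annihilated by all rows in $\mathcal R_j$, then $a(\sum_lx_lv_l)<a_j$, and so $x_j=\dots=x_n=0$. Since $\mathcal R_j$ is closed under conjugation, its complex span has dimension at least $n-j+1$.

We can therefore pick linearly independent rows successively from $\mathcal R_n,\mathcal R_{n-1},\dots,\mathcal R_1$. Let $J$ index the chosen rows of the first kind. The nonzero determinant of the chosen rows is the value at zero of $X_{J,\nu}$ convolved with the tensor product of the chosen functions $\psi$. Thus this term of (B.3) is nonzero, and its level exceeds $\prod_j(a_j-\eta)$. Let $\eta\to0$.

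**Step 2: growth of the determinant.** Let $\mathbf G$ apply $\mathcal G$ in each variable, and fix $\epsilon>0$. We claim that, along even $m$,

$$\|\mathbf G^mD\|_{L_2([0,3\epsilon m]^n)}\ge\Lambda^me^{-o(m)}. \tag{B.4}$$

Choose a term of level $\Lambda$ whose index set $J$ is minimal under inclusion. Denote its determinant factor by $X$. Work on the box

$$s_j\in[0,1]\ \ (j\in J),\qquad s_j\in[\epsilon m,3\epsilon m]\ \ (j\notin J).$$

By Lemma 2(a), $\mathbf G^m$ maps a term with index set $J'$ and level $\Lambda'$ to a function of size

$$O\Big((\Lambda'+\eta)^m\prod_{j\in J'}e^{-cs_j}\Big)$$

for every $\eta>0$, with a fixed $c>0$. If $J'\not\subset J$, the product is at most $e^{-c\epsilon m}$ on the box. If $J'\subsetneq J$, then $\Lambda'<\Lambda$ by minimality. The box has polynomial volume, so all terms with $J'\ne J$ have $L_2$ norms exponentially smaller than $\Lambda^m$.

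Now consider the terms with $J'=J$. Their products of monomials are linearly independent in $L_2([0,1]^J)$. On the span of these products, $\mathbf G$ is block diagonal, with blocks indexed by tuples of modes. The block of the chosen term is the nonzero number $\prod_{j\in J}G(\lambda_{\nu_j})$ times a unipotent matrix, whose negative powers grow at most polynomially. Hence, after applying $\mathbf G^m$, the sum of these terms has norm at least

$$c'm^{-C}\prod_{j\in J}|G(\lambda_{\nu_j})|^m\,\|\mathbf G^mX\|_{L_2([\epsilon m,3\epsilon m]^{n-|J|})},$$

with $c'>0$.

If $|J|=n$, then $X$ is a nonzero constant and (B.4) follows. Otherwise, use $t_{k+1}/t_k\to1$ to choose recurrence times

$$t_{k(m)}=(\ell/2+2\epsilon)m+o(m),\qquad x_m=t_{k(m)}(1,\dots,1).$$

The function $X$ is a linear combination of tensor products of components of $\pi$. Testing on products of $L_1$ functions shows that $X(\cdot+x_m)\to X$ weak-$*$. Lemma 2(b), with $\epsilon/2$ in place of $\epsilon$, now gives (B.4).

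**Step 3: the least eigenvalue.** Let $\Gamma_m$ be the Gram matrix of the functions $a_j^{-m}\mathcal G^mf_j$ in $L_2[0,3\epsilon m]$. By Lemma 2(a) and the action of $\mathcal G$ on modes, $\|\Gamma_m\|\le e^{o(m)}$. Andréief's identity and Steps 1 and 2 give, for even $m$,

$$\det\Gamma_m=\frac{\|\mathbf G^mD\|^2_{L_2([0,3\epsilon m]^n)}}{n!\,(a_1\cdots a_n)^{2m}}\ge e^{-o(m)}.$$

Thus $\lambda_{\min}\Gamma_m\ge\det\Gamma_m/\|\Gamma_m\|^{n-1}\ge e^{-o(m)}$. Since $\mathcal G^mb$ decays geometrically and $a_g>1$, it follows, uniformly in $v$, that

$$\|\mathcal G^m(v^\top\varphi)\|_{L_2[0,3\epsilon m]}\ge a_g^me^{-o(m)}\|v\| .$$

In $\|v^\top\varphi\|_{g,t}^2$ keep only the stage with the largest even $m\le t/(\ell+3\epsilon)$. Its weight is at least $1/(1+t^2)$. Letting $t\to\infty$ and then $\epsilon\to0$ proves (B.2). With (B.1), this gives the first claim of (a).

**Step 4: choice of the annihilator.** Let $0<r<\rho$. For each $\lambda$, the set $\{v:\lambda\notin\Sigma(v)\}$ is a subspace. By (8), these subspaces have zero intersection as $\lambda$ ranges over the points of $\{\operatorname{Re}q\le0\}\setminus Z$ with $h(\lambda)>r$. Some $n$ of them already have zero intersection. Every $\Sigma(v)$, $v\ne0$, then contains one of the corresponding points $\lambda_1,\dots,\lambda_n$.

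Lemma 1(b) gives an annihilator with $|G(\lambda_j)|>e^{r\ell}$ for all $j$, and hence $a_g>e^{r\ell}$. These inequalities and the annihilator property persist under small symmetric perturbations in $L_2[0,\ell]$. So the kernel can be taken from the list, which completes (a).

**Step 5: the bank.** By the choice of $\gamma_j$, the sum $\sum_j\gamma_j\|w\|^2_{g_j,\infty}$ over the annihilators in the list is finite for each $w\in\mathcal B$. As in (B.1), it bounds $\tilde\theta^\top\Phi\tilde\theta$. For $t\ge j$ one has $\Phi\ge\gamma_j\Phi_{g_j}$. Step 4 and (B.2) therefore give (5) for every $r<\rho$, and hence for $r=\rho$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

The lower bound combines the duality of optimal recovery (Micchelli and Rivlin, 1977) with a gliding hump construction.

Let $v$ be a unit minimizer in (8), and decompose $v^\top\varphi=f+b_0$ as follows. Use a smooth, even, compactly supported frequency cutoff, equal to one near the gaps, to split $v^\top p$ into a band-limited part and a part with spectrum in $E$. Put the latter part into $b_0$, together with $v^\top b$ and the terms of $v^\top\tau$ with modes in $Z$.

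Any remaining spectral point at which $h>\rho$ belongs to $Z$. It is isolated, since $h$ is continuous and $Z$ is finite. A bounded function with a one-point spectrum is a harmonic, so these components can also be moved into $b_0$, in conjugate pairs.

Then $b_0\in\mathcal B$, and the real signal $f$ has the form $f(s)=\langle U,e^{qs}\rangle$, where $U$ is a distribution in $q$ with compact support in $\{h\le\rho\}$.

If $\rho=0$, then $f$ has no decaying modes and $\operatorname{sp}f\subset E$. Thus $v^\top\varphi\in\mathcal B$, and the pairs $(\theta,w)$ and $(\theta+v,\,w-v^\top\varphi)$ give the same $z$.

In general, $U$ has finite order. Cauchy's estimates and Lemma 1(a) show that, for every $\eta>0$ and every kernel of length $T$,

$$\Big|\int_0^Tg(s)f(s)\,ds\Big|=|\langle U,G\rangle|\le C_\eta e^{(\rho+\eta/2)T}|G|_E .$$

By the Hahn–Banach and Riesz theorems, this functional is integration of $G$ against a measure $\mu_T$ on $iE$ of total variation at most $C_\eta e^{(\rho+\eta/2)T}$. Put $y_T(s)=\operatorname{Re}\int e^{\zeta s}d\mu_T(\zeta)$. For all large $T$,

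$$y_T=f\ \text{ on }[0,T],\qquad \operatorname{sp}y_T\subset E,\qquad \|y_T\|_\infty\le e^{(\rho+\eta)T}. \tag{C.1}$$

Choose $T_k\ge1$ with $T_{k+1}\ge2T_k$, such that (C.1) holds for $T=T_k$ and $\eta=1/k$. Put $c_k=4^{-k}e^{-(\rho+1/k)T_k}$. Then $c_{k+1}\le c_k/4$ and $T_k^{-1}\ln c_k\to-\rho$. For signs $\sigma_k=\pm1$, define

$$\theta=\sum_k\sigma_kc_kv,\qquad w=-\sum_k\sigma_kc_k(y_{T_k}+b_0).$$

Since $\sum_k c_k\|y_{T_k}\|_\infty<\infty$, we have $w\in\mathcal B$. The measured signal is

$$z=\sum_k\sigma_kc_k(f-y_{T_k}).$$

On $[0,T_k]$ it depends only on $\sigma_1,\dots,\sigma_{k-1}$, and so does $\hat\theta(T_k)$. Choose $\sigma_k$ inductively, opposite in sign to $v^\top\hat\theta(T_k)-\sum_{l<k}\sigma_lc_l$, and arbitrarily if this number is zero. Then

$$\|\tilde\theta(T_k)\|\ge c_k-\sum_{l>k}c_l\ge\tfrac23c_k ,$$

which proves Theorem 2. ∎

The claim of Remark 1 follows from the same choice of signs. Take $f=1$, $b_0=0$, $y_T=\mathbf 1_{[0,T]}$ and $c_k=4^{-k}$, and choose $T_k\uparrow\infty$ with $R(T_k)<c_k/2$.

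*Proof of Corollary 1.* Since $Z=\emptyset$, the signal $b_0$ is bounded on $\mathbb R$ and has spectrum in $E$. Put $c=(e^{(\rho+\eta)T}+\|b_0\|_\infty)^{-1}$. By (C.1), both pairs $(\theta,w)=\pm c\,(v,-y_T-b_0)$ are admissible and give $z=0$ on $[0,T]$. Hence $\varepsilon^*(T)\ge c$ for large $T$.

For the upper bound, fix $0<r<\rho$ and the annihilator of Step 4. Apply (9), (10) to the data on $[u,u+T]$, with the time origin moved to $u=t-T$. The bounds supplied by Lemma 2(a) are uniform in $u$.

The estimate (B.4) is uniform as well. To see this, take any sequence of origins $u_m\ge0$. The $\eta$-almost periods of $p$ are relatively dense for every $\eta>0$. So there are times $u_m+(\ell/2+2\epsilon)m+o(m)$ along which the translates of $p$ converge uniformly to $p$. Step 2 applies with these times in place of $t_{k(m)}$. Since the sequence $u_m$ was arbitrary, (B.4) holds uniformly in $u$.

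Step 3 and (B.1) now give $\varepsilon^*(T)\le Ce^{-rT}$ for large $T$. Let $r\uparrow\rho$ and $\eta\downarrow0$. ∎

## Appendix D. Proof of Theorem 3

We first show by induction that, for each fixed $j$, one has $\theta\in S_j(t)$ for all large $t$. For $j=0$ this is **C4**. Suppose it holds for $j-1$.

If $\theta\in\Theta_j(t)$ for all $t$, then eventually $\theta\in S_{j-1}\cap\Theta_j=S_j$.

Otherwise $\theta\notin\Theta_j(t_1)$ for some $t_1$. This set is closed, so it misses a ball about $\theta$. The sets $\Theta_j(t)$ shrink with $t$, while $S_0(t)$ eventually lies within distance $2R(t)$ of $\theta$. Hence $S_{j-1}\cap\Theta_j$ is eventually empty, and $S_j=S_{j-1}$ contains $\theta$. This completes the induction.

Now take any pair $(E,Z)$ satisfying **C1**–**C3**, and let $0<r<\rho$. Theorem 1(a) gives an annihilator $g$ in the list with $a_g>e^{r\ell}$. Since $g$ occurs infinitely often, there is an index $j\ge\|w\|_{g,\infty}$ with $g_j=g$. Then $\theta\in\Theta_j(t)$ for all $t$, and for large $t$

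$$\hat\theta(t)\in S_j(t)=S_{j-1}(t)\cap\Theta_j(t).$$

The triangle inequality gives $\tilde\theta^\top\Phi_g(t)\tilde\theta\le4j^2$. By (B.2), (5) holds with this $r$. Letting $r\uparrow\rho$ completes the proof. ∎
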